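\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}

\title{Near-Optimal Local Convergence Rates\\ for Task Weighting with Non-negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task weighting by trajectory optimisation chooses non-negative weights for several mini-batches at once. We ask how fast such weights can make stochastic gradient descent converge, and how much is gained by looking ahead. We consider smooth, possibly non-convex, task losses in $D$ dimensions and weighting rules that know the task distribution. Speed is measured by the exponential rate, per task, at which the mean squared distance to a target decays under rules that stay near the target. Suppose that the task gradients at the target are in general position and that the origin has Tukey depth $p>0$ among them. We construct a rule without lookahead whose rate is $\Omega(\min\{p,1/(D\ln D)\})$, whatever the conditioning of the losses or of the noise. When blocks of at most $D/2$ tasks are planned jointly, the optimal rate is at most $2\min\{p,1/D\}$. As the blocks grow, it tends to $-\ln(1-p)$. An example shows that the logarithm is a true cost of non-negativity, up to a factor $\ln\ln D$. For convex losses, our rule attains its rate from every initialisation.
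\end{abstract}

\section{Introduction}

Meta-learning algorithms usually give the same weight to every task in a mini-batch, and many criteria have been proposed for doing better \citep{collins2020,ren2018}. \citet{nguyen2023} replaced such criteria by a control problem. In their method, TOW, the meta-parameter is the state and the non-negative, unnormalised task weights are the action. The weights of $T$ consecutive mini-batches are planned together, on the grounds that a rule that sees one mini-batch may be sub-optimal. They observed convergence in fewer iterations than with uniform weights.

Their theorem does not explain this observation. It bounds an expected squared gradient norm by $\epsilon_0+O(1/t)$ with $\epsilon_0>0$, and this floor is smallest for uniform weights. Two questions remain. How fast can the best weights make training converge? How much of that speed is due to seeing future mini-batches?

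The main obstacle is the sign constraint. With real weights, the problem near a target is essentially linear-quadratic, and one can project the error along each incoming gradient. With non-negative weights, a gradient can be used in one direction only, and the gradient distribution need not have any symmetry.

We treat this constraint for arbitrary smooth losses and SGD dynamics. Throughout, the rule knows the task distribution and the target, and rates are asymptotic, in mean square and per task. Let $M$ be the mini-batch size, $D$ the dimension, and $p>0$ the least probability that a task gradient at the target falls in an open half-space through the origin. For gradients in general position, our contributions are as follows.
\begin{itemize}
\item We give a rule that sees only the current mini-batch and converges linearly at rate $\Omega(\min\{p,1/(D\ln D)\})$. No condition number or noise level enters the rate. The guarantee is local for general losses and global for convex ones. A version holds without general position, and covers finite training sets.
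\item We prove that the optimal local rate is at most $2\min\{p,1/D\}$ when $TM\le D/2$, and that it tends to $-\ln(1-p)$ as $T\to\infty$. These statements hold for every problem in the class. Thus planning blocks of at most $D/2$ tasks gains at most a factor $O(\ln D)$ in the local rate.
\item We exhibit problems with $p=\Omega(1/D)$ whose optimal local rate without lookahead is $O(\ln\ln D/(D\ln D))$, although real weights attain $\Omega(1/D)$.
\end{itemize}

\section{Background}

\subsection{Task weighting as a control problem}

Tasks are drawn i.i.d., and each is identified with its validation loss $\ell:\R^D\to\R$, where $D\ge2$. Mini-batch $t$ consists of $\ell_{t1},\dots,\ell_{tM}$, and
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\sum_{i=1}^M u_{ti}\nabla\ell_{ti}(x_t),\qquad u_{ti}\ge0 .
\end{equation}
The weights are not normalised, so the learning rate is absorbed into them.

As in TOW, mini-batches are drawn in consecutive blocks of $T$. A \emph{$T$-step rule} chooses the weights of a block as a measurable function of all tasks up to the end of that block. It may be randomised, and may depend on the task distribution, on $x_1$ and on a target $x^*$. A one-step rule has no lookahead.

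\begin{definition}
A rule \emph{attains the rate $\gamma$} from $x_1$ if $\E\norm{x_t-x^*}^2=O(e^{-\gamma Mt})$, where the constant may depend on everything except $t$. The \emph{optimal local rate} $\Gamma_T$ is the supremum of the $\gamma$ with the following property. For every $r>0$ there is a neighbourhood of $x^*$ from each point of which some $T$-step rule attains $\gamma$ while keeping all iterates within distance $r$ of $x^*$.
\end{definition}

A one-step rule is also a $T$-step rule, so $\Gamma_1\le\Gamma_T$.

\subsection{Depth and strength of the task gradients}

Write $g=\nabla\ell(x^*)$ for the gradient of a random task at the target, and define
\[
p(x)=\inf_{\norm w=1}\P\big(\ip{w}{\nabla\ell(x)}>0\big),\qquad
\sigma=\inf_{W\subsetneq\R^D}\frac{\P(g\notin W)}{D-\dim W},
\]
where $W$ ranges over linear subspaces. Put
\[
p=p(x^*),\qquad \lambda=-\ln(1-p).
\]
The number $p$ is the half-space depth of the origin \citep{tukey1975}, taken with open half-spaces. The number $\sigma$ is the analogue of the strength of a network \citep{cunningham1985}. Neither changes when $g$ undergoes an invertible linear map, or when each task is rescaled by its own positive factor. We have $p\le1/2$, $p\le\lambda\le2p$ and $p/D\le\sigma\le1/D$.

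The case of most interest is a stationary point of the average loss, where $\E g=0$. There $p>0$ unless all task gradients lie in one hyperplane. Indeed, $w\mapsto\P(\ip wg>0)$ is then positive and lower semi-continuous on the sphere.

\section{Methodology}

\subsection{Task weighting with a reserve}\label{sec:rule}

The rule first moves the task gradients to an isotropic position.

\begin{lemma}\label{lem:iso}
Let $\sigma>0$ and $L=4/\sigma$. There are an invertible matrix $A$ and a bounded function $a\ge0$ such that $\phi=a(g)Ag$ satisfies $\E\phi\phi^\top=I$ and $\norm\phi^2\le L$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:iso}.\end{proof}

Fix these objects and put
\begin{equation}\label{eq:defs}
m=\E\phi,\qquad q=2+\ln L,\qquad h=\frac{10^{-5}}{qL},\qquad f(z)=\frac1q\ln\E\cosh\big(q\ip z\phi\big).
\end{equation}
Thus $h$ is of order $\sigma/\ln(1/\sigma)$. With $\clip$ denoting the projection onto $[-2,2]$, define
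\[
v_z=z-\E\big[\clip(\ip z\phi)\,\phi\big],\qquad c_z(\phi)=\clip(\ip z\phi)+\ip{v_z}\phi .
\]

\begin{lemma}\label{lem:rep}
For every $z$ we have $\E[c_z(\phi)\phi]=z$. If $f(z)<1$, then $|c_z(\phi)|\le3$ and $\norm z\le3$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rep}.\end{proof}

The coefficients $c_z$ would shrink an error $z$, but they take both signs. Adding a constant makes them non-negative and creates a drift along $-m$. This drift may be very expensive to cancel, because the tasks that oppose it may be rare or badly aligned.

We pay for the drift in advance. The rule first moves to a point displaced from $x^*$ along $+m$, and afterwards maintains
\begin{equation}\label{eq:state}
A(x-x^*)=R\,(6m+z),\qquad R>0,\quad f(z)<1 .
\end{equation}
The drift now uses up the \emph{reserve} $6Rm$ and so moves the iterate towards $x^*$. Steps are proportional to the margin $1-f(z)$, which keeps \eqref{eq:state} true on every sample path. The reserve therefore never needs to be rebuilt.

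\paragraph{Reserve-based task weighting (RTW).}
Choose small $\kappa,R_0,\eta>0$, and put $x^\circ=x^*+6R_0A^{-1}m$ and $\rho=R_0/(2\sqrt L\norm A)$.
\begin{enumerate}
\item \emph{Approach.} While $\norm{x_t-x^\circ}>\rho$, call a task \emph{useful} if $\norm g<1/\kappa$ and
\[
\ip{x_t-x^\circ}{\nabla\ell(x_t)}>\tfrac\kappa2\norm{x_t-x^\circ}.
\]
Give weight $\eta$ to the useful tasks and weight $0$ to the others.
\item \emph{Descent.} When the approach ends, set $R=R_0$ and $y=A(x_t-x^*)$. From then on, go through the tasks of each mini-batch in order, and compute the weight $u$ of each task by
\begin{gather*}
z\gets y/R-6m,\qquad \tau\gets h\,(1-f(z)),\qquad R\gets R/(1+\tau),\\
u\gets\tau R\,\big(6+2c_z(\phi)\big)\,a(g),\qquad y\gets y-uA\nabla\ell(x_t).
\end{gather*}
\end{enumerate}
During the descent, $y=A(x_{t+1}-x^*)$ at the end of mini-batch $t$.

\subsection{Complexity analysis}

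During the descent, RTW carries one scalar $R$ from one mini-batch to the next. Each task requires gradients at $x_t$ and $x^*$, products with $A$, and the expectations $f(z)$ and $v_z$. For a training set of $n$ tasks with stored vectors $\phi$, the products and expectations cost $O(D^2+nD)$. Since the rule uses $x^*$, it is not a way of finding an unknown minimiser. Our results concern the number of updates that the dynamics \eqref{eq:sgd} require.

\subsection{Convergence analysis}

\begin{assumption}\label{ass:smooth}
There is $S>0$ such that the gradient of every task loss is $S$-Lipschitz.
\end{assumption}

\citet[Lemma 4]{nguyen2023} derive this property for MAML from their assumptions. We need no moment condition on the gradients. If $x^*$ is stationary for the average loss, the gradient of that loss at $x$ has norm at most $S\norm{x-x^*}$, so our guarantees also bound its expected squared norm.

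The key step is that $R/(1-f(z))$ is a Lyapunov function, even when the direction of each step is perturbed arbitrarily by a small amount.

\begin{lemma}\label{lem:step}
Let $R>0$, $d=1-f(z)>0$, $\tau=hd$ and $R^+=R/(1+\tau)$. Draw $\phi$, and let $\tilde\phi$ be any random vector with $\norm{\tilde\phi-\phi}\le1/(100\sqrt L)$. Define $z^+$ by
\[
R^+(6m+z^+)=R(6m+z)-\tau R^+\big(6+2c_z(\phi)\big)\tilde\phi .
\]
Then $d^+=1-f(z^+)$ is positive on every outcome, and
\[
\E\,(R^+/d^+)^2\le(1-h)\,(R/d)^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:smooth} hold, let $p>0$, and let $h$ be as in \eqref{eq:defs}.
\begin{enumerate}
\item[(a)] $\Gamma_1\ge\min\{\lambda,h\}$.
\item[(b)] If the task losses are convex, every rate below $\min\{\lambda,h\}$ is attained from every $x_1\in\R^D$.
\item[(c)] If $x_1$ is joined to $x^*$ by a continuous path on which $p(x)\ge p_0>0$, every rate below $\min\{-\ln(1-p_0),h\}$ is attained from $x_1$.
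\end{enumerate}
In each case a one-step rule suffices, and its weights can be kept below any prescribed positive bound.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The path in (c) may cross barriers of the average loss. For the converse we need one more assumption. It holds whenever $g$ has a density, and it gives $\sigma=1/D$.

\begin{assumption}[General position]\label{ass:gp}
$\P(\ip wg=0)=0$ for every $w\ne0$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:gp}, $\Gamma_T\le\lambda$ for every $T$. If $TM<D$, then also $\Gamma_T\le1/(D-TM)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}\label{thm:long}
Let Assumption~\ref{ass:smooth} hold, let $p>0$, and let $N=TM\ge D$. Then
\[
\Gamma_T\ge\Big(1-\frac DN\Big)\lambda-\frac DN\ln\frac{2eN}{D}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:long}.\end{proof}

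Combining the three theorems with $p\le\lambda\le2p$ and $\sigma=1/D$ gives our answer to the two opening questions.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that the following hold under Assumptions~\ref{ass:smooth} and~\ref{ass:gp} whenever $p>0$.
\begin{enumerate}
\item[(a)] If $TM\le D/2$, then
\[
c\min\Big\{p,\frac1{D\ln D}\Big\}\le\Gamma_1\le\Gamma_T\le2\min\Big\{p,\frac1D\Big\}.
\]
\item[(b)] If $TM\ge C(D/p)\ln(1/p)$, then $\lambda/2\le\Gamma_T\le\lambda$. Moreover, $\Gamma_T\to\lambda$ as $T\to\infty$.
\item[(c)] If $p\le c/(D\ln D)$, then $\Gamma_T=\lambda$ for every $T$.
\end{enumerate}
\end{corollary}

\begin{remark}
Depth and dimension limit the rate through a minimum rather than a product, because they act on different phases of RTW. The depth governs the tail of the time $t_0$ at which the approach ends. This time has finite mean and does not depend on the desired accuracy. The descent then obeys the non-asymptotic bound \eqref{eq:descent}, whose exponent does not involve $p$. Conditioning affects $t_0$ and the constant in front of the exponential.
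\end{remark}

\begin{remark}\label{rem:real}
With real weights one can remove from $y$ its component along $\tilde\phi=a(g)A\nabla\ell(x_t)$. By Lemma~\ref{lem:iso}, this multiplies $\E\norm y^2$ by at most $1-(1-o(1))/L$ as $x_t\to x^*$. The local rate with real weights is therefore at least $\sigma/4$.
\end{remark}

\section{Related work}

The closest work on task weighting is \citet{nguyen2023}, whose control problem we study. \citet{gu2024} derive a necessary condition for optimal example weights and measure the resulting speed-up empirically. \citet{das2026} show that a one-step horizon biases the learning of domain weights. Their horizon counts parameter updates per weight update, whereas ours counts mini-batches seen in advance. Importance sampling improves the dependence of SGD on conditioning but leaves a noise term \citep{needell2014}.

A controller that knows the target is the omniscient teacher of iterative machine teaching \citep{liu2017}, which \citet{lessard2019} treat by optimal control. Linear convergence is known for teachers that select or synthesise examples \citep{liu2017} or rewrite labels \citep{liu2021}, with rates that depend on the loss and on the available examples. Our rules have less power, since they can neither choose a task nor reverse its gradient.

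For real controls, \citet{arya2021} study mean-square stabilisation when the actuation direction is uniformly random. The dimension bound in Theorem~\ref{thm:lower} is a version of the trace bound for sketch-and-project methods \citep{gower2015}. On the conic side, \citet{hayakawa2023} show that the number of samples needed to capture a point of depth $p$ in their convex hull is between orders $1/p$ and $D/p$. Applied block by block, this guarantees a rate of order $p/D$ and requires a lookahead of order $D/p$ tasks. Theorem~\ref{thm:long} is a routine argument of this kind, based on sample compression \citep{littlestone1986}. Our main new results are Theorems~\ref{thm:upper} and~\ref{thm:log}.

Several tools are borrowed. Lemma~\ref{lem:iso} is a variant of the isotropic position of \citet{tyler1987} and \citet{forster2002}, and Appendix~\ref{app:lower} uses its version for subspaces \citep{auderset2008}. The clipping in Lemma~\ref{lem:rep} follows the construction of Kashin representations by \citet{lyubarskii2010}. Hyperbolic-cosine potentials averaged over the input distribution come from online discrepancy \citep{bansal2021}, and steps proportional to the distance from a boundary come from \citet{dikin1967}. We prove every version that we use.

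\section{Examples}

\subsection{Two standard models}

If $g$ has mean zero and a log-concave density, then $p\ge1/e$ by Gr\"unbaum's inequality for log-concave measures \citep{lovasz2007}. Under Assumption~\ref{ass:smooth}, Corollary~\ref{cor:main} then places $\Gamma_T$ between orders $1/(D\ln D)$ and $1/D$ when $TM\le D/2$. Once $TM$ exceeds a constant multiple of $D$, the rate is of order $1$.

In logistic regression with bounded features $s$ and labels $b\in\{\pm1\}$, every gradient is a positive multiple of $-bs$. If $s$ has a density, $p$ is therefore the error rate of the best linear classifier through the origin. For nearly separable data with $p>0$, Corollary~\ref{cor:main}(c) gives the optimal local rate exactly, and lookahead does not change it.

\subsection{The logarithmic cost of non-negativity}

\begin{theorem}\label{thm:log}
For every sufficiently large even $D$ there is a bounded, mean-zero distribution of $g$ that satisfies Assumption~\ref{ass:gp}, has $p\ge1/(2D+2)$, and has the following property. For all task losses that satisfy Assumption~\ref{ass:smooth} and have this gradient distribution at $x^*$, and for all $TM\le(D\ln D)/20$,
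\[
\Gamma_T\le C\,\frac{\ln\ln D}{D\ln D},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:log}.\end{proof}

The losses $\ell(x)=\ip gx+\norm x^2/2$ with $x^*=0$ are an instance. Here Theorem~\ref{thm:upper} is tight up to a factor $O(\ln\ln D)$, while real weights attain $\Omega(1/D)$ by Remark~\ref{rem:real}.

\section{Discussion and conclusion}

For smooth losses with gradients in general position and blocks of at most $D/2$ tasks, the optimal local rate of non-negative task weighting is determined up to a logarithm by depth and dimension. A rule without lookahead attains it up to the same factor. The experiments with TOW use blocks of at most a hundred tasks and networks with far more parameters. In the corresponding range of our model, seeing future mini-batches can improve the local rate by at most a logarithmic factor.

The results have limits. The rules know the target, so we do not address the use of future mini-batches for estimating an unknown objective. The rates are asymptotic, and the approach phase can be long on badly conditioned problems. The weights of RTW tend to zero, so normalised weights are not covered, and neither is Adam. The converse concerns rules that stay near the target and plan in blocks. We have not closed the $\ln\ln D$ gap between Theorems~\ref{thm:upper} and~\ref{thm:log}, nor determined $\Gamma_T$ in general for $D/2<TM<C(D/p)\ln(1/p)$.

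\appendix

\section{Convergence analysis for RTW}

\subsection{Notations}

Vector norms are Euclidean unless marked, and matrix norms are operator norms. We use the following fact several times.

\paragraph{Compactness principle.}
Let $\Psi(\theta)$ be a random continuous function on a compact metric space, with $\P(\Psi(\theta)>0)>\beta$ for every $\theta$. Then there is $\kappa\in(0,1)$ such that $\P(\Psi(\theta)>\kappa)>\beta$ for every $\theta$. The same holds if the condition $\norm g<1/\kappa$ is added to the last event.

Indeed, the set of $\theta$ for which the conclusion holds is open by Fatou's lemma. These sets increase as $\kappa\downarrow0$ and cover the space, so one of them is the whole space.

\subsection{Auxiliary lemmas}

\subsubsection{Isotropic position}\label{app:iso}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $\hat g=g/\norm g$, with $\hat g=0$ if $g=0$. Over symmetric matrices $P\succeq I$, consider the continuous function
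\[
\Phi(P)=\E\big[\ln(\hat g^\top P\hat g);\,g\ne0\big]-\frac\sigma2\ln\det P .
\]
An orthogonal projection $\Pi$ of rank $k\ge1$ satisfies $\P(\Pi g\ne0)\ge\sigma k$. By the compactness principle there is $\kappa\in(0,1)$ with $\P(\norm{\Pi\hat g}>\kappa)\ge\frac34\sigma k$ for all such $\Pi$ and $k$.

Let $e^{s_1}\ge\dots\ge e^{s_D}\ge1$ be the eigenvalues of $P$, put $s_{D+1}=0$, and let $\Pi_k$ project onto the first $k$ eigenvectors. For $g\ne0$, apply $\hat g^\top P\hat g\ge e^{s_k}\norm{\Pi_k\hat g}^2$ at the least $k$ with $\norm{\Pi_k\hat g}>\kappa$. This gives
\[
\ln(\hat g^\top P\hat g)\ge2\ln\kappa+\sum_{k=1}^D(s_k-s_{k+1})\,\mathbf 1\{\norm{\Pi_k\hat g}>\kappa\}.
\]
Since $\sum_kk(s_k-s_{k+1})=\sum_ks_k$, we get $\Phi(P)\ge2\ln\kappa+\frac\sigma4\sum_ks_k$. Hence $\Phi$ has a minimiser $P$.

For every $w$, the derivative of $\Phi$ in the feasible direction $P^{1/2}ww^\top P^{1/2}$ is non-negative. With $v=P^{1/2}g/\norm{P^{1/2}g}$, this says that $\E[vv^\top;g\ne0]\succeq\frac\sigma2I$. For small $\kappa'>0$ we therefore have $\Sigma=\E[vv^\top;\norm g\ge\kappa']\succeq\frac\sigma4I$. Take $A=\Sigma^{-1/2}P^{1/2}$, and take $a(g)=1/\norm{P^{1/2}g}$ if $\norm g\ge\kappa'$ and $a(g)=0$ otherwise. Then $a\le1/\kappa'$, $\E\phi\phi^\top=I$ and $\norm\phi^2\le4/\sigma$.
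\end{proof}

\subsubsection{Bounded representation}\label{app:rep}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Isotropy gives $\E[\ip{v_z}\phi\phi]=v_z$, so $\E[c_z(\phi)\phi]=z$. It also gives
$v_z=\E[(\ip z\phi-\clip\ip z\phi)\phi]$. For real $s$,
\[
|s-\clip s|\le q^{-1}e^{q(|s|-2)}\le2q^{-1}e^{-2q}\cosh(qs).
\]
If $f(z)<1$, it follows that $\norm{v_z}\le2\sqrt L\,e^{-q}/q$. Thus $|\ip{v_z}\phi|\le2Le^{-q}/q\le1$ and $|c_z|\le3$. Finally, $\ip wz\le3\,\E|\ip w\phi|\le3$ for every unit vector $w$.
\end{proof}

\subsubsection{One step of the descent}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The function $f$ is convex, non-negative and $\sqrt L$-Lipschitz, and $f(0)=0$. In particular, $d\le1$.

Put $b=6+2c_z(\phi)\in[0,12]$ and $\xi=b\phi-\E[b\phi]$. By Lemma~\ref{lem:rep}, $\E[b\phi]=6m+2z$. Dividing the definition of $z^+$ by $R^+$ gives
\[
z^+=z'-\tau\xi-\tau b(\tilde\phi-\phi),\qquad z'=(1-\tau)z .
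\]
The last term of $z^+$ changes $f$ by at most $12\tau/100\le\tau/8$. Convexity gives $f(z')\le(1-\tau)(1-d)$. With $\Delta=f(z'-\tau\xi)-f(z')$, we obtain
\begin{equation}\label{eq:margin}
d^+\ge d+\tau(1-d)-\tau/8-\Delta .
\end{equation}

To estimate $\Delta$, let $\psi$ be an independent copy of $\phi$ multiplied by a uniform random sign. Let $\nu$ be the law of $\psi$ tilted by a density proportional to $e^{q\ip{z'}\psi}$. This law does not depend on $\phi$, and
\[
\Delta=\frac1q\ln\E_{\psi\sim\nu}\,e^{qX},\qquad X=-\tau\ip\xi\psi .
\]
Since $\norm\xi\le24\sqrt L$ and $\norm\psi\le\sqrt L$, we have $|X|\le24\tau L\le1/q$. For each fixed $\psi$, isotropy gives
\[
\E_\phi X=0,\qquad \E_\phi X^2\le144\tau^2\,\E_\phi\ip\phi\psi^2\le144\tau^2L .
\]
Jensen's inequality and the bound $e^s\le1+s+s^2$ for $|s|\le1$ yield
$\E_\nu X\le\Delta\le\E_\nu[X+qX^2]$. In particular, $|\Delta|\le2\E_\nu|X|$. Therefore
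\begin{equation}\label{eq:moments}
|\Delta|\le24\tau L,\qquad \E\Delta\le144q\tau^2L,\qquad \E\Delta^2\le576\tau^2L ,
\end{equation}
where the first bound holds because $|\Delta|\le\sup|X|$.

Let $Y=(1+\tau)\Delta/d$. From \eqref{eq:margin} and $\tau=hd\le1$,
\[
\frac{(1+\tau)d^+}{d}\ge(1+hd)\big(1+h(1-d)\big)-\frac h4-Y\ge1+\frac{3h}4-Y .
\]
From \eqref{eq:moments}, $qhL=10^{-5}$ and $q\ge2$,
\[
|Y|\le48hL\le0.01,\qquad \E Y\le288qh^2L\le0.003h,\qquad \E Y^2\le2304h^2L\le0.012h .
\]
Hence $d^+>0$. Since $(1+s)^{-2}\le1-2s+4s^2$ for $|s|\le0.02$,
\[
\E\Big(\frac{R^+/d^+}{R/d}\Big)^2\le\E\Big(1+\frac{3h}4-Y\Big)^{-2}\le1-\frac{3h}2+2\E Y+8h^2+8\E Y^2\le1-h.\qedhere
\]
\end{proof}

\subsection{Convergence of RTW}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In (a) and (b), put $\mathcal P=\{x^*\}$ and $p_0=p$. In (c), let $\mathcal P$ be the path. Fix $0<\gamma<\min\{-\ln(1-p_0),h\}$, and choose $p'<p_0$ with $\gamma<-\ln(1-p')$.

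Apply the compactness principle to $\ip w{\nabla\ell(x)}$, with $x\in\mathcal P$ and $\norm w=1$. It gives $\kappa>0$ such that, by smoothness and with $r_0=\kappa/(2S)$,
\begin{equation}\label{eq:useful}
\P\big(\ip w{\nabla\ell(x)}>\kappa/2,\ \norm g<1/\kappa\big)>p'
\quad\text{whenever }\norm w=1,\ \operatorname{dist}(x,\mathcal P)\le r_0 .
\end{equation}
Put $r_1=9R_0\norm{A^{-1}}$. Take $R_0$ so small that
\[
r_1\le r_0/4,\qquad \norm a_\infty\norm A\,Sr_1\le1/(100\sqrt L).
\]
Isotropy gives $\norm m\le1$, so $\norm{x^\circ-x^*}\le r_1$.

\emph{The approach.}
Let $\mathcal B$ be the closed ball centred at $x^\circ$ whose boundary contains the starting point. On $\mathcal B$, the gradients of tasks with $\norm g<1/\kappa$ are bounded by some constant $G$. Take $\eta\le\kappa\rho/(2MG^2)$. If $x_t\in\mathcal B$, $\norm{x_t-x^\circ}>\rho$ and the mini-batch contains $j$ useful tasks, then
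\[
\norm{x_{t+1}-x^\circ}^2\le\norm{x_t-x^\circ}^2-j\eta\kappa\rho+j^2\eta^2G^2\le\norm{x_t-x^\circ}^2-j\eta\kappa\rho/2 .
\]
So the iterates stay in $\mathcal B$, and the approach ends after a bounded number of mini-batches with $j\ge1$.

In each case, every task is useful with conditional probability at least $p'$.
\begin{itemize}
\item In (a), given $r$, take $R_0$ and $\norm{x_1-x^*}$ so small that $r_1\le r$ and $\mathcal B$ lies within distance $\min\{r,r_0\}$ of $x^*$. Then apply \eqref{eq:useful} at $x_t$.
\item In (b), convexity gives $\ip{x_t-x^\circ}{\nabla\ell(x_t)}\ge\ip{x_t-x^\circ}{\nabla\ell(x^\circ)}$. Apply \eqref{eq:useful} at $x^\circ$.
\item In (c), choose finitely many points of $\mathcal P$, running from $x_1$ to $x^*$ with gaps at most $r_0/4$. Run the approach towards each in turn with tolerance $r_0/4$, and then towards $x^\circ$ with tolerance $\rho$. All the corresponding balls lie within distance $r_0$ of $\mathcal P$, so \eqref{eq:useful} applies at $x_t$.
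\end{itemize}
The time $t_0$ at which the descent starts is thus stochastically dominated by a sum of boundedly many independent geometric variables with failure probability $(1-p')^M$. Hence $\E e^{\gamma Mt_0}<\infty$.

\emph{The descent.}
At time $t_0$ we have $z=A(x_{t_0}-x^\circ)/R_0$ and $\norm z\le1/(2\sqrt L)$. So $f(z)\le1/2$, and $R/(1-f(z))\le2R_0$.

While $f(z)<1$, Lemma~\ref{lem:rep} gives $u\ge0$ and $\norm y\le9R\le9R_0$. In particular, $\norm{x_t-x^*}\le r_1$ at the start of the current mini-batch. The direction used by the update is $\tilde\phi=a(g)A\nabla\ell(x_t)$, and our choice of $R_0$ puts it within $1/(100\sqrt L)$ of $\phi$. Each task is independent of the values of $R$ and $z$ computed before it. So Lemma~\ref{lem:step} applies, and by induction $f(z)<1$ throughout.

Let $\mathcal F$ be the history before mini-batch $t_0$. Since $R\le R/(1-f(z))$, on the event $t_0\le t$ we obtain
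\begin{equation}\label{eq:descent}
\E\big[\norm{A(x_t-x^*)}^2\mid\mathcal F\big]\le324R_0^2\,(1-h)^{M(t-t_0)} .
\end{equation}
The iterates are bounded during the approach. Hence, for a constant $C_1$ independent of $t$,
\[
\E\norm{x_t-x^*}^2\le C_1\P(t_0>t)+C_1\E\big[e^{-hM(t-t_0)};\,t_0\le t\big]\le C_1e^{-\gamma Mt}\,\E e^{\gamma Mt_0}.
\]
All weights are at most $\max\{\eta,12hR_0\norm a_\infty\}$, which can be made arbitrarily small.
\end{proof}

\section{Limits on the local rate}\label{app:lower}

We prove the two bounds of Theorem~\ref{thm:lower} in turn.

\subsection{The depth bound}

Fix a small $\varepsilon>0$ and a unit vector $w$ with $\P(\ip wg>0)<p+\varepsilon$. By general position there is $r>0$ with $\P(\ip wg<-Sr)>1-p-\varepsilon$. A task with $\ip wg<-Sr$ has $\ip w{\nabla\ell(x)}<0$ whenever $\norm{x-x^*}\le r$.

Start at $x_1=x^*+\delta w$ with any small $\delta>0$, and consider a rule that stays within distance $r$ of $x^*$. As long as only such tasks are drawn, $\ip w{x_t-x^*}$ cannot decrease. Thus
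\[
\E\norm{x_t-x^*}^2\ge\delta^2(1-p-\varepsilon)^{M(t-1)} .
\]
Letting $\varepsilon\to0$ gives $\Gamma_T\le\lambda$.

\subsection{The dimension bound}

Let $N=TM<D$, and let $G$ be the $D\times N$ matrix of the gradients at $x^*$ of the tasks in a block. Let $Q$ be a fixed $N\times D$ matrix with orthonormal rows. By general position, each column of $QG$ almost surely avoids the span of the previous ones, so $\det(QG)\ne0$. In particular, $G$ has rank $N$. Put $U=G(G^\top G)^{-1/2}$. By the compactness principle there is $\kappa\in(0,1)$ with
\[
\P(|\det(QU)|>\kappa)>1-1/(4D^3)\quad\text{for all such }Q .
\]

Consider $\Phi(P)=\E\ln\det(U^\top PU)$ over positive definite $P$ with $\det P=1$. Let $e^{s_1}\ge\dots\ge e^{s_D}$ be the eigenvalues of $P$. The partial sums of the $s_k$ form a concave sequence that ends at zero, so $s_1+\dots+s_N\ge s_1/D$. If the rows of $Q$ are the first $N$ eigenvectors, then
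\[
\ln\det(U^\top PU)\ge s_1/D+2\ln|\det(QU)| .
\]
The left side is also always at least $Ns_D\ge-D^2s_1$. Together these give $\Phi(P)\ge s_1/(2D)+2\ln\kappa$, so $\Phi$ has a minimiser $P$.

The Lagrange condition says that $\E[U(U^\top PU)^{-1}U^\top]$ is a multiple of $P^{-1}$. Equivalently, the orthogonal projection $\Pi$ onto the range of $P^{1/2}G$ has a scalar expectation. Taking traces gives
\[
\E\Pi=(N/D)\,I .
\]

Let $\tilde G$ range over the matrices whose columns are within $Sr$ of those of $G$, and let $\tilde\Pi$ project onto the range of $P^{1/2}\tilde G$. Put $\omega_r=\sup_{\tilde G}\norm{\tilde\Pi-\Pi}\le1$. Since $G$ has full rank, $\omega_r\to0$ almost surely as $r\to0$, and so $\E\omega_r\to0$.

Consider a rule that stays within distance $r$ of $x^*$, and let $y_j$ be the value of $P^{1/2}(x-x^*)$ at the start of block $j$. The gradients used during the block form one of the matrices $\tilde G$, and $y_{j+1}-y_j$ lies in the range of the corresponding $\tilde\Pi$. Hence
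\[
\norm{y_{j+1}}^2\ge y_j^\top(I-\tilde\Pi)y_j\ge y_j^\top(I-\Pi)y_j-\omega_r\norm{y_j}^2 .
\]
The tasks of block $j$ are independent of $y_j$, so
\[
\E\norm{y_{j+1}}^2\ge(1-N/D-\E\omega_r)\,\E\norm{y_j}^2 .
\]
Iterating from any $x_1\ne x^*$ and letting $r\to0$ gives $\Gamma_T\le-N^{-1}\ln(1-N/D)\le1/(D-N)$. \qed

\section{Long horizons}\label{app:long}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $g_1,\dots,g_N$ be the gradients at $x^*$ of the tasks in a block. Let $\theta$ be the probability that the cone they generate is not all of $\R^D$. For each set $J$ of $D-1$ indices, choose a unit vector $w_J$ orthogonal to $\{g_i:i\in J\}$, as a measurable function of these vectors.

If the cone is not $\R^D$, then some $w\in\{\pm w_J\}$ has $\ip w{g_i}\le0$ for all $i$. When the $g_i$ span $\R^D$, such a $w$ is given by an extreme ray of the polar cone. Otherwise any $J$ that contains a basis of their span will do. The $g_i$ with $i\notin J$ are independent of $w_J$, so
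\begin{equation}\label{eq:theta}
\theta\le2\binom N{D-1}(1-p)^{N-D+1}\le(2eN/D)^D(1-p)^{N-D}.
\end{equation}

Fix $\varepsilon\in(0,1)$. For large $K$, with probability at least $1-\theta-\varepsilon$, all $\norm{g_i}\le K$ and the convex hull of the $g_i$ contains the ball of radius $1/K$ about the origin. Outside this event, give the block zero weights. On it, let $x$ be the current iterate and $\delta=\norm{x-x^*}$, and choose $u_i\ge0$ with
\[
\sum_iu_ig_i=x-x^*,\qquad \sum_iu_i=K\delta .
\]
If $S(1+2K^2)\delta\le K$, induction over the block shows that all gradients used have norm at most $2K$ and that all iterates are within $(1+2K^2)\delta$ of $x^*$. By smoothness, the block then ends within $SK(1+2K^2)\delta^2$ of $x^*$. This is at most $\varepsilon\delta$ when $\delta$ is small.

From a sufficiently small neighbourhood, the rule therefore stays in any prescribed ball about $x^*$. Each block multiplies the mean squared distance by at most $\theta+2\varepsilon$. Let $\varepsilon\to0$ and apply \eqref{eq:theta}.
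\end{proof}

\section{The logarithmic cost of non-negativity}\label{app:log}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Construction.}
Let $n=D+1$, which is odd. Identify $\R^D$ with the zero-sum vectors of $\R^n$, and translate so that $x^*=0$. Let
\[
g=e_i+e_j-\tfrac2n\mathbf 1+\zeta ,
\]
where $\{i,j\}$ is a uniformly random pair of distinct indices, and $\zeta$ is independent and uniform on a small centred ball of the zero-sum subspace. Then $g$ is bounded, has mean zero and is in general position.

Let $w\ne0$ have zero sum. Around a Hamiltonian cycle of the complete graph on the indices, the $n$ numbers $w_i+w_j$ add up to zero. They are not all zero because the cycle is odd, so one is positive. Averaging over cycles gives $\P(w_i+w_j>0)\ge1/n$. By the compactness principle, $p\ge1/(2n)$ once the ball is small enough. We take its radius, and also $Sr$, to be at most $n^{-3}/2$. Every gradient used by a rule that stays within distance $r$ of $x^*$ then equals $e_i+e_j-\frac2n\mathbf 1$ up to $n^{-3}$ in each coordinate.

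\emph{Reduction to one stretch.}
Group the blocks into stretches of $N'$ tasks, where $N'$ is a multiple of $TM$ between $\frac1{20}n\ln n$ and $\frac1{10}n\ln n$. Put $\varepsilon=1/(100\ln n)$. Let $\osc(x)=\max_ix_i-\min_ix_i$, which is a norm on the zero-sum subspace. Let $x$ and $x'$ be the iterates at the start and end of a stretch. We claim that, for large $n$,
\begin{equation}\label{eq:claim}
\P\big(\osc(x')\ge\varepsilon\osc(x)\mid x\big)\ge1/2 .
\end{equation}
Each stretch then multiplies $\E\osc(x)^2$ by at least $\varepsilon^2/2$. This gives $\Gamma_T\le\ln(2/\varepsilon^2)/N'$, which is the theorem.

\emph{Unseen indices.}
The tasks of the stretch are independent of $x$. Call an index \emph{unseen} if it belongs to none of their pairs. An index is unseen with probability $(1-2/n)^{N'}\ge n^{-1/5}/2$. Two such events are negatively correlated, because
\[
\frac{(n-2)(n-3)}{n(n-1)}\le\Big(1-\frac2n\Big)^2 .
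\]
By Chebyshev's inequality, any fixed set of at least $\sqrt n/2$ indices contains an unseen index with probability $1-o(1)$.

The claim is trivial if $x=0$. Otherwise rescale $x$, $x'$ and the weights so that $\osc(x)=1$. Let $U$ be the total weight in the stretch, and let $Y_i\ge0$ be the total weight of the tasks whose pair contains $i$. Then $\sum_iY_i=2U$, and $x'$ equals $x-Y+\frac{2U}n\mathbf 1$ up to $Un^{-3}$ in each coordinate.

Suppose that $\osc(x')<\varepsilon$ and that $i_0$ is unseen. Subtracting coordinate $i_0$ from coordinate $i$ gives
\[
|Y_i-(x_i-x_{i_0})|\le\varepsilon+2Un^{-3}.
\]
Summing over $i$ gives $2U\le2n+2Un^{-2}$, so $U\le2n$. For large $n$ we conclude that
\begin{equation}\label{eq:pin}
|Y_i-(x_i-x_{i_0})|\le2\varepsilon\quad\text{for all }i .
\end{equation}
It remains to show that, with probability at least $1/2$, there is an unseen $i_0$ for which no non-negative weights satisfy \eqref{eq:pin}. Let $\mu$ be the median coordinate of $x$, and put $J_\pm=\{i:\pm(x_i-\mu)>2\varepsilon\}$.

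\emph{Case 1: $|J_+|\ge\sqrt n/2$ or $|J_-|\ge\sqrt n/2$.}
Suppose the former. With probability $1-o(1)$ there are unseen indices $i\in J_+$ and $i_0$ with $x_{i_0}\le\mu$. Then $Y_i=0$ and $x_i-x_{i_0}>2\varepsilon$, contrary to \eqref{eq:pin}. The argument for $J_-$ is the same with the inequalities reversed.

\emph{Case 2: both sets are smaller.}
Then $J=J_+\cup J_-$ has fewer than $\sqrt n$ elements. Fix $k$ with $|x_k-\mu|\ge1/2$. The expected number of tasks whose pair contains $k$ is at most $\frac15\ln n$. The expected number that pair $k$ with an index of $J$ is $o(1)$. So, with probability at least $4/5-o(1)$, all of the following hold:
\begin{itemize}
\item some index $i_0\notin J$ is unseen;
\item at most $\ln n$ tasks contain $k$;
\item each of these tasks pairs $k$ with an index outside $J$.
\end{itemize}
By \eqref{eq:pin}, $Y_j\le6\varepsilon$ for every $j\notin J$. Since the weights are non-negative, each task containing $k$ has weight at most $6\varepsilon$. Thus $0\le Y_k\le6\varepsilon\ln n=0.06$. But \eqref{eq:pin} also gives $|Y_k|\ge1/2-4\varepsilon$, a contradiction. This proves \eqref{eq:claim}.
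\end{proof}

\end{document}
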